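# THE FEWEST POSTMEN: APPROXIMATION AND HARDNESS WITHIN POWERS OF log log D

Claude

*Autonomous unpublished manuscript*

The problem of covering a graph by the fewest tours of length at most $D$ through one post office is studied. For mixed graphs with non-negative integer lengths and any set of required nodes and edges, a polynomial algorithm is given whose approximation ratio is $O((\log\log D)^2)$. The best earlier bound in terms of $D$ was $O(\log D/\log\log D)$, for undirected graphs with required nodes. The new bound is shown to be optimal up to its exponent unless P = NP. There is a constant $c>0$ such that, for every sufficiently large fixed $D$, the ratio $(\log\log D)^c$ is NP-hard to achieve, even for undirected graphs in which every edge has length one and is required. The worst integrality ratio of the set covering relaxation is also placed between two powers of $\log\log D$.

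## 1. Introduction

A shortest tour through every edge of an undirected graph can be found by matching. Edmonds and Johnson [7] end their account of this result with a problem which it does not solve: a post office wishes to serve all of its streets with as few postmen as possible, and no tour may exceed a given length. They contrast such edge problems with node problems, which are difficult already for one traveler.

We shall determine, up to an exponent, how well this problem can be approximated as a function of the length bound $D$. The answer is a power of $\log\log D$. The upper bound holds for nodes as well as edges, and allows one-way streets. The lower bound holds when all streets are two-way and all must be served, which is the case in which the problem for one postman is easy.

Section 2 states the results and compares them with earlier work. Section 3 gives a linear programming relaxation, and Section 4 an algorithm for rounding it. Sections 5 and 6 turn set covering problems into street graphs, and Section 7 derives the lower bounds.

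## 2. The multi-postman problem

Let $G$ be a *mixed graph*, whose edges may be directed or undirected. Each edge $e$ has a non-negative integer length $c_e$. We are given a node $r$, the *post office*, an integer $D\ge4$, and a non-empty set of *required* nodes and edges. A *tour* is a closed walk from $r$ which respects the directions. It is *feasible* if its length is at most $D$.

The *multi-postman problem* is to find the least number OPT of feasible tours which together contain every required item. We assume that each required item lies on some feasible tour, which can be checked by shortest paths. The problem of [7] is the case in which every edge is required. When only nodes are required, it is called *distance-constrained vehicle routing* [13].

The *set covering relaxation* has a variable $x_Q\ge0$ for each feasible tour $Q$:

$$\mathrm{OPT}^*=\min\Big\{\sum_Q x_Q:\ \sum\{x_Q: Q\text{ contains }a\}\ge1\ \text{ for every required item }a\Big\}.\tag{2.1}$$

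Thus $1\le\mathrm{OPT}^*\le\mathrm{OPT}$. Logarithms are to base two. Call a graph *plain* if it is connected, simple and undirected, and every edge has length one.

**Theorem 2.1.** *There is a polynomial algorithm which, for any mixed graph and any required nodes and edges, finds a solution with at most $1104\,\ell^2\,\mathrm{OPT}^*$ tours, where*

$$\ell=1+\log\min\{2+\log D,\ 48\,\mathrm{OPT}^*\}.$$

**Theorem 2.2.** *There are constants $c>0$ and $D_0$ such that, for every fixed $D\ge D_0$, it is NP-hard to distinguish the following two cases, given a plain graph, a post office and an integer $p$:*

(i) *some $p$ feasible tours contain all of the edges;*

(ii) *no $(\log\log D)^c\,p$ or fewer feasible tours contain all of the nodes.*

**Theorem 2.3.** *For every sufficiently large $D$ there is a plain graph, with every edge required, for which $\mathrm{OPT}/\mathrm{OPT}^*=\Omega((\log\log D)^{1/3})$.*

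Since case (i) concerns edges and case (ii) concerns nodes, Theorem 2.2 applies to both the edge problem and the node problem.

For the undirected node problem, Nagarajan and Ravi [15] obtained the ratio $O(\log\min\{D,n\})$, where $n$ is the number of nodes. Friggstad and Swamy [10] obtained $O(\min\{\mathrm{OPT},\log D/\log\log D\})$, and described the existence of a constant ratio as a long-standing open problem. Theorem 2.1 improves both of their terms exponentially, and Theorem 2.2 rules out a constant ratio unless P = NP. For directed graphs, greedy covering with the recent orienteering algorithm of [20] gives $O(\log n)$. When the lengths are bounded by a polynomial in $n$, Theorem 2.1 gives $O((\log\log n)^2)$.

Constant ratios are known on trees [6, 15], for paths which need not meet a post office [1], and for minimizing the longest tour of a given number of postmen [9].

## 3. Regret and a linear relaxation

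Replace each undirected edge by two opposite arcs. On each of the one or two arcs of a required edge $e$, insert a new node which divides its length into $c_e$ and $0$. To each required node attach a new node by two opposite arcs of length zero. Call the new nodes *sites*. Each required item has one or two sites, and it is enough to visit one of them.

Let $d(u,v)$ denote directed distance. The *slack* of a site $v$ is

$$s(v)=D-d(r,v)-d(v,r).$$

Let $V$ be the set of sites with $s(v)\ge0$. No other site lies on a feasible tour. Following [10], put

$$g(u,v)=d(r,u)+d(u,v)-d(r,v),\qquad u,v\in V.$$

The function $g$ is non-negative and satisfies the triangle inequality. The *regret* of a sequence $v_1,\dots,v_p$ of sites is $\sum_{i<p}g(v_i,v_{i+1})$. By telescoping, the tour which joins $r,v_1,\dots,v_p,r$ by shortest paths has length

$$D-s(v_p)+\sum_{i<p}g(v_i,v_{i+1}).\tag{3.1}$$

A sequence of distinct sites is *outward* if its regret is at most the slack of each of its sites. It is *inward* if it is outward in the graph with all arcs reversed. Reversal does not change the slacks.

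**Lemma 3.1.** *The sites on a feasible tour can be partitioned into an outward sequence and an inward sequence, either of which may be empty.*

*Proof.* List the sites as $v_1,\dots,v_p$ in order of first visit, and assume $p\ge1$. Put

$$t_i=d(r,v_1)+d(v_1,v_2)+\dots+d(v_{i-1},v_i),$$
$$a_i=t_i-d(r,v_i),\qquad b_i=D-t_i-d(v_i,r).$$

The $a_i$ are non-negative and non-decreasing, the $b_i$ are non-negative and non-increasing, and $a_i+b_i=s(v_i)$. Since $a_1=0$, there is a last index $i$ with $a_i\le b_i$.

The regret of $v_1,\dots,v_i$ is $a_i$, and $a_i\le b_i\le b_j\le s(v_j)$ for $j\le i$. If $i<p$, the regret of $v_p,\dots,v_{i+1}$ in the reversed graph is

$$t_p+d(v_p,r)-t_{i+1}-d(v_{i+1},r)\le b_{i+1},$$

and $b_{i+1}<a_{i+1}\le a_j\le s(v_j)$ for $j>i$. ∎

Let $J=2+\lfloor\log D\rfloor$. Define *thresholds* $\rho_1=0$ and $\rho_j=2^{j-2}$ for $2\le j\le J$. Let $z(v)$ be the largest $j$ with $\rho_j\le s(v)$, so that

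$$\rho_{z(v)}\le s(v)\le2\rho_{z(v)}.\tag{3.2}$$

For each $j$, define costs on the complete directed graph on $V\cup\{r\}$ by

$$w_j(r,v)=0,\qquad w_j(v,r)=1,\qquad w_j(u,v)=\min\{1,\ g(u,v)/\rho_j\},\qquad u,v\in V.$$

When $\rho_j=0$, the last expression means $0$ if $g(u,v)=0$ and $1$ otherwise. Each $w_j$ satisfies the triangle inequality, and

$$w_i\le w_j\quad\text{for }i\ge j.\tag{3.3}$$

The linear program has, for each $j$, a non-negative circulation $f_j$ on $V\cup\{r\}$ and numbers $y_j(v)\ge0$, $v\in V$, subject to

$$y_j(v)=0,\qquad j>z(v),\tag{3.4}$$

$$\sum\{f_j(u,u'):u\in U,\ u'\notin U\}\ge y_j(v),\qquad v\in U\subseteq V.\tag{3.5}$$

Let $W_j$ be the $w_j$-cost of $f_j$. There is a second system $f'_j,y'_j,W'_j$, defined in the same way for the reversed graph. For each required item $a$ we impose

$$\sum\{y_j(v)+y'_j(v):\ v\in V\text{ a site of }a,\ 1\le j\le J\}\ge1.\tag{3.6}$$

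The objective is to minimize $W=\sum_j(W_j+W'_j)$. The constraints (3.5) can be separated by minimum cuts, so the program can be solved in polynomial time. Taking $U=V$ in (3.5) shows that

$$y_j(v)\le W_j.\tag{3.7}$$

**Lemma 3.2.** *The minimum of $W$ is at most $6\,\mathrm{OPT}^*$.*

*Proof.* Take an optimum solution $x$ of (2.1), and divide each tour $Q$ by Lemma 3.1. For a non-empty outward part, let $j$ be the least value of $z(v)$ on it. By (3.2) its regret is at most $2\rho_j$, so the circuit which it forms with $r$ has $w_j$-cost at most $3$. Add $x_Q$ to $f_j$ along this circuit, and to $y_j(v)$ at each of its sites. Treat the inward part in the same way. Then (3.4)–(3.6) hold, and $Q$ contributes at most $6x_Q$ to $W$. ∎

## 4. The rounding algorithm

Two published results will be used. The first is the theorem of Svensson, Tarnawski and Végh [18], with the constant of Traub and Vygen [19].

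(A) *For non-negative costs on a complete directed graph which satisfy the triangle inequality, a Hamiltonian circuit can be found in polynomial time whose cost is at most $23$ times that of any non-negative circulation sending at least one unit out of every non-empty proper set of nodes.*

The second is due to Frank [8] and Jackson [12].

(B) *In a directed multigraph with equal in-degree and out-degree at every node, the arcs at any node $x$ can be paired, and each pair $ux,xv$ replaced by $uv$, without reducing the maximum number of arc-disjoint paths from any other node to any third node.*

We combine them as follows. Suppose that a rational circulation sends at least one unit out of every set which contains some but not all nodes of a set $S$. Scale it to a multigraph and apply (B) at each node outside $S$. By the triangle inequality the cost does not increase. Hence algorithm (A), run on $S$ alone, returns a circuit of at most $23$ times the cost of the circulation.

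The connection between a single regret bound and asymmetric salesman problems is from [10]; see also [4]. Our task is to deal with $J$ bounds while losing only a power of $\log J$. We use the familiar device of representing an interval by its roundest binary number.

*Step 0.* Solve the linear program. By (3.6), each required item has a site $v$ with $\sum_jy_j(v)\ge\frac14$ or $\sum_jy'_j(v)\ge\frac14$. Select one. Perform Steps 1–3 for the selected sites of the first kind. Then perform them in the reversed graph, with the primed variables, for the remaining selected sites, and reverse the tours obtained.

*Step 1.* Call $j$ *marked* if

$$\lfloor8(W_1+\dots+W_j)\rfloor>\lfloor8(W_1+\dots+W_{j-1})\rfloor.$$

Number the marked indices $1,2,\dots$ from left to right. The *order* of a marked index is the exponent of the largest power of two dividing its number. If the interval $[j,z]$ contains a marked index, let $\mu(j,z)$ be the one of highest order. It is unique, because between two indices of equal order lies one of higher order.

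*Step 2.* Assign each selected site $v$ to a marked index $i$ which maximizes

$$\sum\{y_j(v):\ \mu(j,z(v))=i\}.\tag{4.1}$$

Let $S_i$ be the set of sites assigned to $i$.

*Step 3.* For each non-empty $S_i$, apply (A) to $S_i\cup\{r\}$ with costs $w_i$. Read the sites along the circuit from $r$, and begin a new sequence whenever the next site would bring the regret of the current sequence above $\rho_i$. Make each sequence into a tour by shortest paths.

*Proof of Theorem 2.1.* There are at most $\min\{J,8W\}$ marked indices, and hence at most $\ell$ different orders. When an interval is enlarged, $\mu$ either stays the same or moves to an index of higher order. Therefore

$$\mu(j,z)\text{ takes at most }\ell\text{ values for fixed }j,\text{ and at most }\ell\text{ values for fixed }z.\tag{4.2}$$

Consider a selected site $v$. The indices $j\le z(v)$ for which $\mu(j,z(v))$ is undefined form an interval without a marked index. Their $W_j$ sum to less than $\frac18$, and by (3.7) so do their $y_j(v)$. The other $y_j(v)$ sum to at least $\frac18$. By (4.2), the maximum in (4.1) is at least $1/(8\ell)$. In particular, $v\in S_i$ implies $i\le z(v)$, so $\rho_i\le s(v)$. By (3.1), the tours of Step 3 are feasible.

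Let $I_i$ be the set of $j$ such that $\mu(j,z)=i$ for some $z$. Every such $j$ is at most $i$. By (3.5), the circulation

$$8\ell\sum_{j\in I_i}f_j$$

sends at least one unit out of every subset of $V$ which meets $S_i$. Being a circulation, it sends as much out of the complement. By (3.3), (A) and (B), the circuit found for $S_i$ has $w_i$-cost at most $184\,\ell\sum_{j\in I_i}W_j$.

The number of sequences cut from this circuit is at most its cost. Indeed, each sequence but the last, together with the arc following it, has regret above $\rho_i$ and therefore cost at least one. The last sequence is followed by an arc into $r$, which costs one.

By (4.2), each $j$ belongs to at most $\ell$ of the sets $I_i$. Adding over $i$ and over both systems gives at most $184\,\ell^2W$ tours. Lemma 3.2 completes the proof. ∎

The method also applies when the bound may be exceeded slightly. For $0<\varepsilon\le\frac14$, use the thresholds $\rho_j=2^{j-1}\varepsilon D$, $1\le j\le1+\lfloor\log(1/\varepsilon)\rfloor$, and put $z(v)=1$ when $s(v)<\rho_1$. The right inequality of (3.2) still holds, and the left becomes $\rho_{z(v)}\le s(v)+\varepsilon D$. We obtain $O((\log\log(1/\varepsilon))^2)\,\mathrm{OPT}$ tours of length at most $(1+\varepsilon)D$. The corresponding factor in [15] is $O(\log(1/\varepsilon))$.

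## 5. Set covers and networks

To prove the lower bounds, we shall represent sets by paths and elements by nodes. There are two obstacles. A postman can change from one path to another wherever they meet. Also, the edges of paths which are not chosen must still be served. The networks of this section make changes of path irreversible, and let many paths share the edges which would otherwise be left over.

### 5.1. Colored set systems

For $q\ge2$, a *$(q,\theta,k)$-system* is a family of sets, each with one of $q$ *colors*, on elements which each have one of $\theta$ *types*. We require that:

- every element lies in some set;
- sets of the same color are disjoint;
- every set has exactly one element of each type;
- each color has at least one and at most $qk$ sets.

Such a system has at most $\theta q^2k$ elements. It is *$m$-light* if there is a list of $mk$ sets of each color, repetitions allowed, which covers every element at least $m$ times. It is *$\gamma$-heavy* if every cover has at least $\gamma qk$ sets. Theorem 2.2 needs only $m=1$.

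**Lemma 5.1.** *There is a constant $\alpha$ such that, for every integer $\gamma\ge2$, it is NP-hard to distinguish $1$-light from $\gamma$-heavy $(q,\theta,k)$-systems with $q\le\gamma^\alpha$ and $\log\theta\le\gamma^\alpha$.*

*Proof.* We use a form of the reduction of Lund and Yannakakis [14]. A *label cover* instance is a bipartite graph with disjoint label sets $\Sigma_1,\Sigma_2$ for its two sides and a map $\pi_{uv}:\Sigma_1\to\Sigma_2$ for each edge $uv$. Labels $a$ at $u$ and $b$ at $v$ *satisfy* the edge if $\pi_{uv}(a)=b$.

The PCP and parallel repetition theorems [2, 16] give the following (see [17, Theorem 2.7]). For each fixed $0<\varepsilon\le\frac12$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\varepsilon$ can. This holds when all nodes of the first side have one degree $d_1$, all nodes of the second side have one degree $d_2$, and $d_1,d_2,|\Sigma_1|,|\Sigma_2|$ are at most $\varepsilon^{-O(1)}$.

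Take $\varepsilon=1/(100\gamma^2)$. Replace each node of side $i$ by $d_i$ copies, and each edge by all edges between the copies of its ends. Choosing one copy of each node at random shows that the best fraction of satisfied edges is unchanged. The graph is now regular of degree $\Delta=d_1d_2$, so its edges split into $\Delta$ perfect matchings. Let $k$ be its number of nodes.

The elements are the pairs $(uv,Y)$ with $uv$ an edge and $Y\subseteq\Sigma_2$. For nodes $u$ and $v$ of the first and second sides, the sets are

$$S(u,a)=\{(uv',Y):\pi_{uv'}(a)\notin Y\},\qquad S(v,b)=\{(u'v,Y):b\in Y\}.$$

The color of a set is its label, so $q=|\Sigma_1|+|\Sigma_2|$. The type of $(uv,Y)$ consists of the matching containing $uv$ and the unordered pair $\{Y,\Sigma_2\setminus Y\}$. The first three requirements hold, $\theta\le\Delta2^q$, and there are at most $qk$ sets in all.

A labeling which satisfies all edges gives a cover by $k$ sets. Conversely, suppose that a cover has at most $\gamma k$ sets. It gives each node $v$ a list $\Lambda(v)$ of labels. Since $(uv,\Sigma_2\setminus\Lambda(v))$ is covered, every edge $uv$ is satisfied by some pair from the two lists. At most $k/8$ nodes have lists longer than $8\gamma$, and they meet at most a quarter of the edges. Random labels from the lists therefore satisfy an expected fraction at least $\frac34(8\gamma)^{-2}>\varepsilon$.

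Finally, take $q$ disjoint copies of the system, with the $q$ cyclic shifts of the colors. Each original set now occurs once in each color. The result is a $(q,\theta,k)$-system which is $1$-light in the first case and $\gamma$-heavy in the second. ∎

### 5.2. Networks

A *network* of *height* $h\ge2$ with $K$ *tiers* is a directed graph whose nodes have *levels* in $\{0,\dots,h\}$, strictly increasing along arcs, together with a set of *commodities*. A commodity $\kappa$ has its own source $s_\kappa$, which no arc enters, and its own sink $t_\kappa$, which no arc leaves. It also has a *tier* in $\{1,\dots,K\}$, a *rank* in $\{0,\dots,h\}$, and a positive integer *demand* $n_\kappa$. A directed path from $s_\kappa$ to $t_\kappa$ is a *proper path* of $\kappa$. We require the following.

(N1) Every node and every arc lies on a proper path.

(N2) If $\kappa\ne\kappa'$ have the same tier and there is a directed path from $s_\kappa$ to $t_{\kappa'}$, then $\kappa'$ has larger rank than $\kappa$.

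(N3) The demands in each tier have the same sum $n$.

A network is *$m$-light* if there is a list of $mn_\kappa$ proper paths of each commodity $\kappa$ which uses every arc at least $m$ times. It is *$\gamma$-heavy* if at least $\gamma Kn$ proper paths are needed to contain all of its nodes.

We obtain (N2) by sending different colors in different directions through a box. Directions in a lattice were used to force paths by Hesse [11] and by Chuzhoy and Khanna [5]. A *line* of direction $j$ in a box consists of the points with given values of all coordinates but the $j$th. We write $|x|$ for the sum of the coordinates of $x$, and $\mathbf e_j$ for the $j$th unit vector. The sets in the next lemma are the cylinder intersections of communication complexity [3].

**Lemma 5.2.** *Let $R=q\theta^2(q+\theta)$. The points of $\{0,\dots,R-1\}^q$ can be given $\theta$ types so that, whenever the complement of a union of lines has at least $R^q/(q\theta)$ points, it contains a point of every type.*

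*Proof.* Choose the types independently and uniformly. There are $2^{qR^{q-1}}$ families of lines. A given set of the stated size misses some type with probability at most

$$\theta\exp(-R^q/(q\theta^2))=\theta\exp(-(q+\theta)R^{q-1}).$$

The product of these two numbers is less than one. ∎

For bounded $q$ and $\theta$, such types can be found by a search of bounded length.

Given a $(q,\theta,k)$-system, form $H_0$ as follows. There is a node $(e,x)$, of level $|x|+1$, for each element $e$ and each point $x$ of the same type. Each line $\lambda$ is a commodity of demand $k$. Its tier is its direction, and its rank $|\lambda|$ is the sum of its fixed coordinates. Its source and sink have levels $|\lambda|$ and $|\lambda|+R+1$.

Suppose that $\lambda$ has direction $j$ and points $x_0,\dots,x_{R-1}$ in increasing order. For each set $S$ of color $j$, include the path

$$s_\lambda,\ (e_0,x_0),\ \dots,\ (e_{R-1},x_{R-1}),\ t_\lambda,\tag{5.1}$$

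where $e_i$ is the element of $S$ with the type of $x_i$. Every arc raises the level by exactly one.

**Lemma 5.3.** *$H_0$ is a network of height $h_0=qR$ with $q$ tiers, and each commodity has at most $qk$ proper paths. If the system is $m$-light, some list of $mk$ proper paths of each commodity contains every node at least $m$ times. If the system is $\gamma$-heavy, then $H_0$ is $(\gamma-1)$-heavy.*

*Proof.* No coordinate decreases along a directed path, which gives (N2). For the same reason, a proper path of $\lambda$ stays on $\lambda$. Since sets of one color are disjoint, it is one of the paths (5.1). Conditions (N1) and (N3) hold by construction, with $n=kR^{q-1}$. If the system is $m$-light, use on every line the paths of the listed sets of its color.

Now let the system be $\gamma$-heavy, and let $N$ distinct proper paths contain all nodes. For a point $x$, let $\mathcal C(x)$ consist of the sets whose path along a line through $x$ is among them. Then $\sum_x|\mathcal C(x)|=RN$.

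For an element $e$, let $U_e$ be the set of points $x$ such that $\mathcal C(x)$ does not cover $e$. It is the complement of a union of lines. It contains no point of the type of $e$, because every node $(e,x)$ is visited. By Lemma 5.2,

$$\sum_e|U_e|\le\theta q^2k\cdot R^q/(q\theta)=qkR^q.$$

Each $\mathcal C(x)$ becomes a cover when one set is added for each element which it misses. Summing over $x$ gives $RN+qkR^q\ge\gamma qkR^q$, so $N\ge(\gamma-1)qn$. ∎

### 5.3. From nodes to arcs

The list in Lemma 5.3 contains all nodes, but may miss most arcs. We therefore superimpose copies of $H_0$ which share their arcs and keep their own nodes.

**Lemma 5.4.** *From a $(q,\theta,k)$-system one can construct a network $H$ with $q^2$ tiers and height $3q^3R$ with the following properties. If the system is $m$-light, so is $H$. If the system is $\gamma$-heavy, then $H$ is $\frac13(\gamma-1)$-heavy. For bounded $q$ and $\theta$ the construction takes polynomial time.*

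*Proof.* Let $R'=2q^2h_0$ and $X=\{0,\dots,R'-1\}^q$. There is a *copy* $(i,x)$ for each $i\in\{1,\dots,q\}$ and $x\in X$. For each node $v$ of $H_0$, of level $l$, this copy contributes a *private node* $v[i,x]$ and the arcs

$$v^-(x+l\mathbf e_i)\ \to\ v[i,x]\ \to\ v^+(x+(l+1)\mathbf e_i).\tag{5.2}$$

The node $v^-$ and its arc are omitted for a source, and $v^+$ and its arc for a sink. For each arc $vw$ of $H_0$, the copy contributes the *shared arc*

$$v^+(x+(l+1)\mathbf e_i)\ \to\ w^-(x+(l+1)\mathbf e_i).\tag{5.3}$$

Nodes $v^\pm(y)$ with the same name are identified, and so are shared arcs with the same ends. Give the three nodes of (5.2) the levels $3l$, $3l+1$ and $3l+2$.

The commodities are the triples $(\kappa,i,x)$, with source $s_\kappa[i,x]$ and sink $t_\kappa[i,x]$. The tier of such a triple is the pair $(\operatorname{tier}\kappa,i)$, and its rank is $\operatorname{rank}\kappa+R'-1-x_i$. All levels and ranks are at most $3q^2h_0=3q^3R$.

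Call $x$, and the copies $(i,x)$, *inner* if all coordinates of $x$ lie between $h_0$ and $R'-1-h_0$. The fraction of points which are not inner is at most $2qh_0/R'=1/q$. Let the demand be $2k$ in inner copies and $qk$ in the others. The average demand is at most $3k$, and (N1) and (N3) hold.

To verify (N2), consider a path from $s_\kappa[i,x]$ to $t_{\kappa'}[i,x']$, where $\kappa$ and $\kappa'$ have the same tier. Let its private nodes be $v_a[i_a,x^a]$, $0\le a\le b$, where $v_a$ has level $l_a$. The $v_a$ form a path of $H_0$, so either $\kappa'=\kappa$ or $\kappa'$ has larger rank. By (5.2) and (5.3), the vector $x^a+l_a\mathbf e_{i_a}$ increases by $\mathbf e_{i_a}$ from $a$ to $a+1$. Since $l_b-l_0=b$,

$$x'-x=\sum_{a<b}(\mathbf e_{i_a}-\mathbf e_i).$$

Thus $x_i-x'_i$ is the number of indices $a$ with $i_a\ne i$. The rank therefore rises unless $\kappa'=\kappa$ and all of the private nodes belong to the copy $(i,x)$. This proves (N2).

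It also shows that every proper path of $H$ is the image of a proper path of $H_0$ in a single copy. The private nodes of each copy must therefore be covered by paths of that copy. Since demands have been multiplied by at most three on average, the statement about heavy systems follows from Lemma 5.3.

Suppose now that the system is $m$-light. Divide the proper paths of each commodity of $H_0$ into $q$ groups of $k$ paths, filling the groups by repetition if necessary. In an inner copy $(i,x)$, use the list of Lemma 5.3 together with $m$ repetitions of every $i$th group. In the other copies, use $m$ repetitions of all groups. Every private node is visited at least $m$ times, so every arc (5.2) is used at least $m$ times.

Consider an arc (5.3), contributed by $(i,x)$. If $x$ is not inner, that copy uses it at least $m$ times. If $x$ is inner, let $vw$ lie on a path of group $i'$. The point $x+(l+1)(\mathbf e_i-\mathbf e_{i'})$ belongs to $X$. The copy with index $i'$ at this point contributes the same shared arc and uses it at least $m$ times. ∎

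## 6. The street graph

We now use the length bound to keep the postmen on proper paths most of the time.

**Lemma 6.1.** *From a network $H$ of height $h$ with $K\ge2$ tiers one can construct a connected undirected graph with positive integer lengths, a post office, and positive integers $L$ and $p$, such that $\log\log(2L)=O(K\log h)$ and:*

(i) *if $H$ is $m$-light, there is a list of $mp$ tours of length at most $2L$ such that every edge lies on at least $m$ of them;*

(ii) *if $H$ is $\gamma$-heavy, at least $\gamma p/20$ tours of length at most $2L+1$ are needed to contain all nodes.*

*For bounded $K$ and $h$ the construction takes polynomial time.*

The graph is a series of stages of rapidly decreasing length. In each stage, a route of a high tier passes through many copies of $H$. It also carries a surcharge, which forces the postman to stop soon afterwards. The two effects are balanced so that he can do about the same amount of work in each tier.

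### 6.1. Construction

Let $n$ be the demand of one tier, and put

$$A=2(h+2)^2,\qquad Z=A^{K+1},\qquad T=2A^K,\qquad B=2Z.$$

Let $\Omega$ be the box of integer vectors $b$ with $0\le b_j<A^j$ for $1\le j\le K$. Since $K\ge2$, the number $\nu=n|\Omega|/Z$ is an integer. Put

$$\sigma_t=Z(B+B^2+\dots+B^t),\qquad L=\sigma_{2T},\qquad p=2T\nu.$$

Then

$$ZB^t\le\sigma_t<(Z+1)B^t\le B^{t+1},\tag{6.1}$$

and the bound on $\log\log(2L)$ follows.

The graph has *hubs* $o_{2T},o_{2T-1},\dots,o_T$, and the post office is $o_{2T}$. For $T<t\le2T$, *stage* $t$ joins $o_t$ to $o_{t-1}$. It contains a copy of $H$, called a *cell*, for each $b\in\Omega$. For each commodity $\kappa$, of tier $j$, it also has:

- a *link* of tier $j$ from $t_\kappa$ in cell $b$ to $s_\kappa$ in cell $b+\mathbf e_j$, whenever $b_j<A^j-1$;
- an edge from $o_t$ to $s_\kappa$ in each cell with $b_j=0$;
- an edge from $t_\kappa$ in each cell with $b_j=A^j-1$ to $o_{t-1}$.

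Finally, there is one *bypass* edge from $o_t$ to $o_{t-1}$. All edges are undirected. We call the directions just named, and those of the arcs of $H$, *forward*.

Within stage $t$, give $o_t$ *depth* $0$ and $o_{t-1}$ depth $Z$. Give a node of level $l$ in cell $b$ the depth $1+(h+1)|b|+l$. This is at most $2(h+1)A^K<Z$, and every forward step increases the depth.

The length of an edge of stage $t$ is $B^t$ times the difference of the depths of its ends. A link of tier $j$ has in addition the *surcharge*

$$B^{\,t-2A^{K+1-j}}.\tag{6.2}$$

The exponent is positive because $t>T$.

A walk from the post office to $o_u$ has length $L-\sigma_u$ plus an *excess*. The excess is the sum of its surcharges and twice the length, without surcharge, of its backward steps. Hence

$$\text{a walk to }o_u\text{ has length at most }L\text{ exactly when its excess is at most }\sigma_u.\tag{6.3}$$

### 6.2. Proof of Lemma 6.1(i)

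For each $u=1,\dots,2T$, take a *crew* of $m\nu$ postmen. They walk forward to $o_{\max\{u,T\}}$ and return the same way. In stage $t>u$, crew $u$ works in tier $j$ if

$$A^{K+1-j}\le t-u<2A^{K+1-j}.\tag{6.4}$$

These ranges are disjoint. If $t-u$ lies in none of them, the crew takes the bypass. Crew $1$ takes every bypass.

For given $t$ and $j$, every integer $u$ satisfying (6.4) lies between $2$ and $t-1$. The number of postmen who work in tier $j$ of stage $t$ is therefore

$$m\nu A^{K+1-j}=mn|\Omega|/A^j.$$

This provides one postman for each pair consisting of a line of direction $j$ in $\Omega$ and one of the $mn$ listed proper paths of tier $j$. He follows that path in every cell of the line, using the links of its commodity between cells. Each cell lies on one line of each direction, so it receives the whole list. Thus every edge of the stage is used by at least $m$ postmen.

By (6.2) and (6.4), each surcharge paid by crew $u$ is at most $B^{u-1}$. A forward walk has at most $TZ$ edges, so its excess is at most

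$$TZB^{u-1}\le ZB^u\le\sigma_{\max\{u,T\}}.$$

By (6.3), every tour has length at most $2L$. ∎

### 6.3. Proof of Lemma 6.1(ii)

Define the *work* of a walk to be the least number of proper paths, each within one cell, which together contain all cell nodes of the walk. By (N1), the work is at most the number of these nodes.

We first bound the work of a forward crossing of one stage. Let $j$ be the largest tier of a link used, and put $j=1$ if no link is used. We claim that

$$\text{the work of the crossing is at most }2A^j.\tag{6.5}$$

The bypass has work zero. Any other crossing consists of *passages* through cells, numbered $a=1,\dots,N$, where passage $a$ runs from $s_{\kappa_{a-1}}$ to $t_{\kappa_a}$. For $0<a<N$, it is followed by a link of $\kappa_a$. A link of tier $i$ increases $b_i$, so there are fewer than $A^i$ such links.

Call an index $a\in\{0,\dots,N\}$ *exceptional* if $a=0$, $a=N$, or the tier of $\kappa_a$ is less than $j$. The number $F$ of exceptional indices satisfies

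$$F\le2+\sum_{1\le i<j}A^i\le2A^{j-1},\qquad N\le A^j+F.$$

At most $2F$ passages have an exceptional index at one end. The other indices form at most $F$ runs of consecutive indices, all of tier $j$. By (N2), the rank never falls within a run, and it rises at each passage which is not a proper path. Hence at most $F(h+2)$ passages are improper. Each has at most $h+1$ nodes. The work is therefore at most

$$N+F(h+2)(h+1)\le A^j+F(h+2)^2\le2A^j,$$

which proves (6.5).

Now take any walk of length at most $L$ from the post office, and let $o_u$ be the hub of least index which it reaches. Before its first visit to $o_u$ it uses only stages $t>u$. A backward step there would cause an excess of at least $2B^{u+1}>\sigma_u$. By (6.3), this part of the walk is a succession of forward crossings.

If one of them uses a link of tier $j$ in stage $t$, then (6.1)–(6.3) give

$$t-u\le2A^{K+1-j}.$$

So for $j\ge2$, at most $2A^{K+1-j}$ crossings have largest tier $j$. The same bound holds for $j=1$, since there are only $T=2A^K$ stages. By (6.5), the crossings have total work at most

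$$\sum_{j=1}^K2A^{K+1-j}\cdot2A^j=4KZ.$$

The rest of the walk has length at most $\sigma_u$. It stays in stages of index at least $u$, whose edges have length at least $B^u$. By (6.1) it has at most $Z$ edges, and hence work at most $Z$. The whole walk has work at most $5KZ$.

Since lengths are integers, every node on a tour of length at most $2L+1$ is reached within length $L$ from one of its two ends. Such a tour has work at most $10KZ$. There are $T|\Omega|$ cells, and each requires at least $\gamma Kn$ proper paths. The number of tours is therefore at least

$$\frac{T|\Omega|\,\gamma Kn}{10KZ}=\frac{\gamma T\nu}{10}=\frac{\gamma p}{20}.\qquad∎$$

## 7. The lower bounds

Apply Lemmas 5.4 and 6.1 to a $(q,\theta,k)$-system. Since $R$ is a polynomial in $q$ and $\theta$,

$$\log\log(2L)=O(q^2\log(q\theta)).\tag{7.1}$$

Let $D\ge2L$. Subdivide every edge into edges of length one, and join a new post office to the old one by a path of length $\lfloor D/2\rfloor-L$. All of the old lengths were at least two, so the resulting graph is plain.

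The tours of Lemma 6.1(i) extend to feasible tours, all of which contain the new path. Conversely, take a feasible tour which reaches the old post office. Delete its steps on the new path and its excursions part of the way into subdivided edges. What remains is a tour of the old graph, of length at most $2L+1$, with the same old nodes. We have shown:

(a) if the system is $m$-light, some $mp$ feasible tours cover every edge at least $m$ times;

(b) if the system is $\gamma$-heavy, at least $(\gamma-1)p/60$ feasible tours are needed to contain all nodes.

*Proof of Theorem 2.2.* For the systems of Lemma 5.1, the left side of (7.1) is at most $C\gamma^{3\alpha}$, where $C$ is an absolute constant. Given $D$, choose the largest integer $\gamma$ with $C\gamma^{3\alpha}\le\log\log D$. Then $2L\le D$. With $c=1/(4\alpha)$, we have $(\gamma-1)/60>(\log\log D)^c$ for all sufficiently large $D$.

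For fixed $D$, the numbers $q$ and $\theta$ and all lengths are bounded, so the whole construction takes polynomial time. By (a) with $m=1$ and by (b), it takes $1$-light systems to case (i) and $\gamma$-heavy systems to case (ii). ∎

*Proof of Theorem 2.3.* Let $q$ be even. Take as elements the subsets $Y$ of $\{1,\dots,q\}$ of size $q/2$, with one type for each complementary pair. For each color $j$, take the one set $\{Y:j\in Y\}$. Every element lies in $q/2$ sets, and every cover has more than $q/2$ sets.

The union of $q$ disjoint copies is a $(q,\theta,2)$-system with $\theta\le2^q$. The list of all of its sets shows that it is $(q/2)$-light. It is also $(q/4)$-heavy. By (a), giving each listed tour the weight $2/q$ shows that $\mathrm{OPT}^*\le p$. By (b), $\mathrm{OPT}\ge(q/4-1)p/60$. The right side of (7.1) is $O(q^3)$, so $q$ can be taken of order $(\log\log D)^{1/3}$. ∎

The exact exponent is not determined here. For the worst integrality ratio of (2.1) it lies between $\frac13$ and $2$. The exponent in Theorem 2.2 depends on the constants of parallel repetition. The graphs of Section 6 are also far from planar, and our lower bounds leave open whether a constant ratio is possible for planar street maps.
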